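# How Local Can Chunk Migration Be? Tight Approximation–Migration Trade-Offs in Multi-Cloud Storage

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-cloud storage system keeps the $n$ erasure-coded chunks of an object on $n$ clouds. It pays the expected latency of the slowest one plus the sum of their prices. A change at one cloud can replace almost the entire optimal placement. We ask how many chunks must move per change to stay within a fixed factor $\rho$ of the optimum at all times. We assume that clouds change one at a time and that current latency distributions and prices are known, and we do not restrict computation. Let $\phi_1=1$, $\phi_2=1.618\ldots$, $\phi_3=1.839\ldots$ be the $r$-bonacci constants, which increase to 2. For independent latencies and $\phi_r<\rho<\phi_{r+1}$, the optimal average number of moves is $\Theta(n^{1/r})$. An online policy attains this rate, and the lower bound holds even with full knowledge of the future. At $\rho=2$, a constant average suffices under arbitrary correlation, whereas below 2 correlation forces $\Omega(n)$ moves. If every single change must cause only a constant number of moves, the threshold ratio is 2 for independent latencies and 3 for correlated ones.**

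***Index Terms*—Data migration, data placement, erasure codes, multi-cloud storage, non-stationary, recourse.**

## I. Introduction

### A. Motivation and Challenges

Multi-cloud storage encodes an object into $n$ chunks and stores them on different cloud nodes. An operation on all $n$ chunks waits for the slowest node, while each node charges separately. Li et al. [1] therefore score a placement by its maximum latency plus its total cost. They rank nodes by an individual index and select the best $n$. When a node's latency distribution changes, their proactive local data migration (PLDM) moves chunks of requested objects toward the new selection.

Migration is kept local in [1] because global reshuffling is expensive, and the experiments there show few moves. This raises a question: *how local can migration be if the placement must remain near-optimal?*

For a purely additive score, or a pure maximum of deterministic latencies, one move per change keeps the placement optimal. The difficulty comes from combining the two. Paying for $n-1$ fast nodes is worthwhile only if an $n$th fast node exists, so one node can decide the value of all the others.

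### B. Our Contributions

We answer the question, up to factors depending on $\rho$, for every fixed ratio other than the breakpoints $\phi_2,\phi_3,\ldots$ and 2. Here $\phi_r$ is the unique positive solution of

$$x=1+x^{-1}+\cdots+x^{-(r-1)}. \tag{1}$$

Throughout, nodes change one at a time, the current environment is known, and computation is unrestricted. Table I lists the results.

TABLE I
OPTIMAL NUMBER OF CHUNK MOVES PER CHANGE

| Ratio | Independent, average | Independent, peak | Correlated, average | Correlated, peak |
|---|---|---|---|---|
| $\phi_r<\rho<\phi_{r+1}$ | $\Theta(n^{1/r})$ | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |
| $2<\rho<3$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(\sqrt n)$ |
| $\rho\ge3$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |

The main findings are the following.

- With independent latencies, average migration has infinitely many phase transitions. It drops from order $n$ to $\sqrt n$ at the golden ratio, to $n^{1/3}$ at the tribonacci constant, and so on (Theorems 1 and 4).
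- Ratio 2 needs only constant average migration, under any correlation. With correlation, no smaller ratio admits sublinear migration (Theorems 2 and 5).
- Constant peak migration is possible above ratio 2 with independent latencies, and from ratio 3 in general. Neither threshold can be lowered (Theorems 2, 3 and 5).

Two boundary cases remain open, both for independent latencies: the average at $\rho=\phi_r$ for $r\ge2$, and the peak at $\rho=2$.

Section II reviews earlier work, and Section III gives two examples. Section IV defines the model. Section V presents the policies, Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

### A. Placement and Migration in Cloud Storage

The analysis in [1] concerns learning regret. It does not bound the moves made by PLDM or the quality of the migrated placement. Hu and Niu [2] study local block migration for a different objective, the balancing of server loads. Static selection of random variables by their expected extreme value is studied by Eppstein and Lueker [3], and selection by individual scores by Kleinberg and Raghu [4]. Our Lemma 2 splits an expected maximum at a quantile, a standard device (see [5]).

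### B. Optimization With Bounded Recourse

The number of changes made to a maintained solution is called its recourse. Dütting et al. [6] find tight constant-recourse ratios for submodular *maximization* under insertions, and later obtain ratio $1/2-\varepsilon$ with deletions as well [7]. Gupta and Levin [8] obtain logarithmic ratios for minimizing a *linear* cost under changing submodular covering constraints.

The closest technique is that of Fichtenberger et al. [9] for $k$-median, developed further in [10]. Their solution either has enough slack to absorb many updates or is close to the next good solution. We use this principle in Section V-C. Rebuilding at geometrically spaced periods [11] and spreading a switch over many updates [6], [12] are also established ideas.

Our setting differs in two ways.

- In submodular maximization, a suitable small fraction of the solution can be given up at a small loss. Here all $n$ chunks must be placed, and one change can alter the optimum by an unbounded factor.
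- The slack arguments of [9], [10] lose large constant factors in the ratio. Locating the thresholds requires an analysis without such losses.

We know of no earlier approximation–recourse trade-off for this objective.

## III. Motivating Examples

Take $n$ nodes with latency 0 and price $1-\delta$, and $n$ nodes with latency 1 and price 0. Ranking by latency plus price selects the first group and pays $n(1-\delta)$. The optimum is 1 for small $\delta>0$.

*Observation 1:* With exact estimates and no exploration bonus, the ranking rule of [1] moves at most one chunk per change, but its ratio can approach $n$.

Next take $n-1$ nodes with latency 0 and total price $x\in(0,1)$, and $n$ free nodes with latency 1. Let one free node alternate between latencies 1 and 0. The optimum alternates between 1 and $x$, and following it costs $n-1$ moves each time. Staying on the free nodes gives ratio $1/x$. Staying on the paid nodes and the alternating node gives ratio $1+x$.

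*Observation 2:* At $x=1/\phi_2$, both of these static choices have ratio $\phi_2$. Section VI nests this example at $r$ time scales to obtain $\phi_{r+1}$.

## IV. System Modelling and Problem Formulation

### A. Placement Modelling

There are $N\ge n\ge2$ nodes, and a *placement* is any set of $n$ of them. At slot $t$, node $i$ has a random latency $l_i(t)\ge0$ with finite mean and a price $C_i(t)\ge0$. For any set $X$ of nodes, let

$$u_t(X)=\mathbb E\Big[\max_{i\in X}l_i(t)\Big]+\sum_{i\in X}C_i(t),\qquad u_t(\emptyset)=0. \tag{2}$$

This is the expectation of the utility in [1, eq. (16)], with the weights absorbed into the units. Smaller utility is better. We do not impose the availability constraint of [1].

The function $u_t$ is monotone and subadditive: $u_t(X)\le u_t(X\cup Y)\le u_t(X)+u_t(Y)$. An environment is *independent* if the latencies at each slot are mutually independent. A *correlated* environment may have any joint distribution.

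Let $g_t(z)$ be the least utility of a set of $z$ nodes. For $z\le0$ we put $g_t(z)=0$ and take the optimal set to be empty. The function $g_t$ is nondecreasing.

### B. Non-Stationary Environment

Slots count changes. At each slot $t=1,\ldots,T$, one node $i_t$ changes its latency and price arbitrarily. The prices and joint latency distribution of the other nodes stay fixed, so

$$u_t(X)=u_{t-1}(X)\quad\text{whenever } i_t\notin X. \tag{3}$$

An event that affects several nodes occupies several slots.

### C. Problem Formulation

An online policy chooses $S_0$ knowing $u_0$, and chooses $S_t$ after seeing $i_t$ and $u_t$. It is *$\rho$-approximate* if $u_t(S_t)\le\rho\,g_t(n)$ for all $t$. It makes $m_t=|S_t\setminus S_{t-1}|$ moves at slot $t$. Its *average migration* is $\frac1T\sum_{t=1}^Tm_t$, and its *peak migration* is $\max_t m_t$.

Table I gives the least values that a $\rho$-approximate online policy can guarantee over all $N$, $T$ and environments of the stated kind.

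## V. Migration Strategies Under a Non-Stationary Environment

### A. Safe Sets and Reserves

The *survivors* of $X$ between two slots are its nodes that do not change between them. A set $X$ is *$d$-safe* at slot $t$ if $u_t(X)\le g_t(n-d)$. Safety is preserved by taking subsets and by decreasing $d$.

*Lemma 1:* Let $h=|s-t|$, and let $X'$ be the survivors of $X$ between $s$ and $t$. Then $|X'|\ge|X|-h$ and $u_s(X')\le u_t(X)$. Moreover, $g_t(z-h)\le g_s(z)$ for $z\le N$. In particular, if $X$ is $d$-safe at $t$ and $h\le d$, then $X'$ is $(d-h)$-safe at $s$.

*Proof:* At most $h$ nodes change, and $u_s(X')=u_t(X')\le u_t(X)$ by (3). Applying this with $s$ and $t$ exchanged to an optimal $z$-set at $s$ gives $g_t(z-h)\le g_s(z)$. For the last claim, take $z=n-d+h$. ∎

A *$(\rho,d)$-reserve* at slot $t$ is a set $R$ with $|R|\ge n+d$ and $u_t(R)\le\rho\,g_t(n-d)$. To *serve* slots $t,\ldots,t+d$ from $R$, start on any $n$ of its nodes. Whenever an occupied node changes, move its chunk to an unused survivor of $R$. By Lemma 1 this is $\rho$-approximate, and it makes at most one move per slot after the first.

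Independence enters our upper bounds only through the next lemma, in which the slot is fixed.

*Lemma 2:* Let the latencies be independent, $0<\varepsilon\le1$, and $\theta=\varepsilon^2/6$. Any two sets can be named $X$ and $Y$ so that the following holds. For each $Y'\subseteq Y$ and each integer $0\le q\le\theta|Y'|$, some $Z\subseteq Y'$ with $|Z|=q$ satisfies

$$u(X\cup Z)\le(1+\varepsilon)\max\{u(X),u(Y)\}.$$

*Proof:* Put $G_X(x)=\prod_{i\in X}\Pr[l_i\le x]$, so the latency term of $u(X)$ is $\int_0^\infty(1-G_X)$. Let $\delta=\varepsilon/3$. The sets $\{G_X<\delta\}$ and $\{G_Y<\delta\}$ are initial intervals of $[0,\infty)$. Choose the names so that the first contains the second.

Draw $Z$ uniformly among the $q$-subsets of $Y'$. Since $G_{X\cup Z}\ge G_XG_Z$, adding $Z$ to $X$ raises the latency term by at most $\int G_X(1-G_Z)$.

Where $G_Y<\delta$, we have $G_X<\delta$, so the integrand is at most $\frac{\delta}{1-\delta}(1-G_X)\le\frac\varepsilon2(1-G_X)$. Where $G_Y\ge\delta$, a union bound gives

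$$\mathbb E[1-G_Z]\le\theta\sum_{i\in Y}\Pr[l_i>x]\le\theta\ln\frac1{G_Y}\le\frac\theta\delta(1-G_Y)=\frac\varepsilon2(1-G_Y).$$

The expected price of $Z$ is at most $\theta\le\varepsilon/2$ times the price of $Y$. Hence $\mathbb E\,u(X\cup Z)\le(1+\frac\varepsilon2)u(X)+\frac\varepsilon2u(Y)$. ∎

### B. Multi-Level Migration Below Ratio 2

Fix $r\ge2$ and $\rho>\phi_r$. By (1), there is an $\varepsilon\in(0,1]$ with

$$1+\varepsilon\le\rho,\qquad(1+\varepsilon)\sum_{p=1}^{r-1}\rho^{-p}\le\rho-1. \tag{4}$$

Set $\theta=\varepsilon^2/6$, $\Lambda=2+3/\theta$, $K=\lceil n^{1/r}\rceil$ and $d_j=K^{r-j}$ for $1\le j\le r$. A *level-$j$ window* consists of $d_j$ consecutive slots starting at a multiple of $d_j$.

The policy calls Algorithm 1 on each level-1 window. It looks for a reserve covering the whole window. If there is none, it subdivides the window and searches only near a cheap set computed at its start.

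---

**Algorithm 1:** Serve$(j,t)$, for the level-$j$ window starting at $t$.

1. Let $P_j$ be an optimal set of size $n-d_j+1$ at slot $t$, and let $c_j=u_t(P_j)$.
2. Call $R$ *admissible* if $|R|=n+d_j-1$ and, when $j>1$, $|R\setminus P_{j-1}|\le2\Lambda d_{j-1}$.
3. **If** some admissible $R$ has $u_t(R)\le\rho c_j$, serve the window from $R$.
4. **Else** call Serve$(j+1,\cdot)$ on each of the $K$ subwindows as it begins.

---

Say that a set $B$ is *near* $P_p$ if $|B\setminus P_p|\le\Lambda d_p$.

*Lemma 3:* In an independent environment, consider a call at level $j$, where $2\le j\le r$. If $P_j$ is not near $P_{j-1}$, then the test in Line 3 succeeds.

*Proof:* We use induction on $j$. Let $t_1\le\cdots\le t_j$ be the starting slots of this call's ancestors and of the call itself. The ancestors' tests failed, so by induction $P_p$ is near $P_{p-1}$ for $2\le p<j$.

Write $B=P_j$ and $c=c_j$. Let $B_p$ be the survivors of $B$ between $t_p$ and $t_j$. By Lemma 1,

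$$|B\setminus B_p|\le d_p,\qquad n-2d_p\le|B_p|\le n,\qquad u_{t_p}(B_p)\le c.$$

Let $f$ be the least index such that $B$ is near none of $P_f,\ldots,P_{j-1}$. We build an admissible set from $B$ at each level from $f$ to $j$.

*i) Level $f$.* We have $|B_f\setminus P_f|>(\Lambda-1)d_f$. Since $|P_f|\ge|B_f|-d_f$, also $|P_f\setminus B_f|>(\Lambda-2)d_f=3d_f/\theta$. By Lemma 2, one of $B_f,P_f$ can be extended by $3d_f$ new nodes from the other, with utility at most $(1+\varepsilon)\max\{c,c_f\}$ at slot $t_f$.

The extended set has at least $n+d_f$ nodes. If $f>1$, both $B$ and $P_f$ are near $P_{f-1}$, so at most $2\Lambda d_{f-1}$ of these nodes lie outside $P_{f-1}$. The extended set therefore contains an admissible set. The test failed, so $(1+\varepsilon)\max\{c,c_f\}>\rho c_f$. As $1+\varepsilon\le\rho$, this gives

$$c_f<(1+\varepsilon)c/\rho. \tag{5}$$

*ii) Levels $p$ with $f<p\le j$.* At slot $t_p$, the survivors of $P_{p-1}$ number at least $n-2d_{p-1}$ and have utility at most $c_{p-1}$. Also $|B_p\setminus P_{p-1}|>(\Lambda-1)d_{p-1}\ge3d_{p-1}$. Adding at most $3d_{p-1}$ nodes of $B_p$ to these survivors gives an admissible set of utility at most $c_{p-1}+c$. For $p<j$ the test failed, so

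$$c_p<(c_{p-1}+c)/\rho. \tag{6}$$

Combining (5), (6) and (4), and using $j-f\le r-1$,

$$c_{j-1}\le(1+\varepsilon)\,c\sum_{p=1}^{j-f}\rho^{-p}\le(\rho-1)c.$$

The admissible set built at level $j$ thus has utility at most $c_{j-1}+c\le\rho c$. ∎

*Theorem 1:* For independent latencies, $r\ge2$ and $\rho>\phi_r$, Algorithm 1 is $\rho$-approximate and has average migration at most $8\Lambda r\lceil n^{1/r}\rceil$.

*Proof:* At level $r$ the test always succeeds. If $P_r$ is near $P_{r-1}$, take $R=P_r$, and otherwise use Lemma 3. Every slot is therefore served from a $(\rho,d_j-1)$-reserve for some $j$, which proves the ratio.

For $t\ge1$, let $j$ be the least index such that $d_j$ divides $t$. We show that $m_t\le8\Lambda Kd_j$. If $j=1$, then $m_t\le n\le Kd_1$.

If $j>1$, slots $t-1$ and $t$ share a level-$(j-1)$ window. If one reserve serves this window, then $m_t\le1$. Otherwise its call failed, and each $S\in\{S_{t-1},S_t\}$ lies in a reserve found at a deeper level. By Lemma 3, each failed call in between has $P_p$ near $P_{p-1}$. Hence

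$$|S\setminus P_{j-1}|\le2\Lambda(d_{j-1}+d_j+\cdots)\le4\Lambda d_{j-1}.$$

Since $|P_{j-1}|\le|S|$, the same bound holds for $|P_{j-1}\setminus S|$. Thus $m_t\le8\Lambda d_{j-1}=8\Lambda Kd_j$.

At most $T/d_j$ slots have index $j$. Summing over the $r$ levels completes the proof. ∎

*Remark 1:* With deterministic latencies, Algorithm 1 runs in polynomial time. Try each latency threshold and take the cheapest nodes within it greedily, respecting the limit on nodes outside $P_{j-1}$. We claim no running-time bound in the other cases.

### C. Constant Migration From Ratio 2

We now let the environment determine the window length. Fix an integer $\kappa\ge96$. The *radius* $D_t$ is the largest integer $d\ge0$ such that, at slot $t$, the union of some two $d$-safe sets has at least $n+\kappa d$ nodes. An optimal placement shows that $d=0$ qualifies.

By Lemma 1, the survivors of two such sets certify the value $D_t-1$ at each adjacent slot when $D_t\ge1$. Therefore

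$$|D_{t+1}-D_t|\le1. \tag{7}$$

Let $F_t$ be an optimal set of size $n-D_t-1$. Let $Y_t$ be a $D_t$-safe set, disjoint from $F_t$, with $\max\{1,\lceil\kappa D_t/2\rceil\}$ nodes. Such a set exists. If $D_t=0$, take a node of an optimal placement outside $F_t$. Otherwise one of the two sets defining $D_t$ has at least $\kappa D_t/2$ nodes outside $F_t$.

By subadditivity, $Q_t=F_t\cup Y_t$ is a $(2,D_t)$-reserve. The maximality of the radius forces successive reserves to overlap.

*Lemma 4:* If $1\le s-t\le D_t+1$, then $|Q_t\cup Q_s|\le n+5\kappa(D_t+1)$.

*Proof:* Put $a=D_t+1$, so $D_s+1\le2a$ by (7). Let $H$ be an optimal set of size $n-3a$ at slot $t$, and let $H'$ be its survivors at $s$. Then $|H'|\ge n-4a$, and $H'$ is $2a$-safe at $s$.

Both $F_t$ and $H$ are $(D_t+1)$-safe at $t$. Both $F_s$ and $H'$ are $(D_s+1)$-safe at $s$. By maximality,

$$|F_t\cup H|<n+\kappa a,\qquad|F_s\cup H'|<n+2\kappa a.$$

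Hence $|F_t\setminus H'|\le(\kappa+4)a$ and $|H'\setminus F_s|\le(2\kappa+2)a$. It follows that $|F_t\cup F_s|\le n+(3\kappa+6)a$. Finally, $|Y_t|+|Y_s|\le3\kappa a/2$ and $6\le\kappa/2$. ∎

*Theorem 2:* There are online policies with the following guarantees.

1. In every environment, ratio 2 with average migration $O(1)$.
2. In every environment, ratio 3 with peak migration $O(1)$.
3. For independent latencies and $0<\varepsilon\le1$, ratio $2+\varepsilon$ with peak migration $O(\varepsilon^{-2})$.

*Proof of 1):* Take $\kappa=96$. A window starting at $t$ lasts $D_t+1$ slots and is served from $Q_t$. At the start $s$ of the next window, the old and new placements both lie in $Q_t\cup Q_s$. Lemma 4 gives $m_s\le5\kappa(D_t+1)$. Charging this to the finished window bounds the average by $5\kappa+1$.

*Proof of 2) and 3):* For 2), take $\kappa=96$ and $\beta=3$. For 3), take $\kappa=\lceil48/\theta\rceil$ and $\beta=2+\varepsilon$, where $\theta=\varepsilon^2/6$.

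A window starting at $s$ now lasts $h=\max\{1,\lfloor D_s/8\rfloor\}$ slots. We ensure that it ends with the placement on survivors of $Q_s$. The first window is served from $Q_0$. For a later window, let $t$ be the start of the preceding one, and put $d=D_t$.

If $d<16$, serve the window from $Q_s$. By Lemma 4, the switch takes at most $80\kappa$ moves.

Suppose $d\ge16$. Then $s-t\le d/8$, so (7) gives $7d/8\le D_s\le9d/8$ and $d/20\le h\le d/7$. Write $F=F_s$ and $Y=Y_s$. Let $F^-,Y^-$ be the survivors of $F_t,Y_t$ at $s$. By Lemma 1, all four sets have utility at most $c=g_s(n-h)$ at slot $s$. Their sizes satisfy

$$n-2d\le|F^-|,|F|\le n,\qquad|Y^-|,|Y|\ge\kappa d/3.$$

We construct a *route* from $F^-\cup Y^-$ to $F\cup Y$. This is a sequence of subsets of $Q_t\cup Q_s$ in which consecutive sets are nested. Each set must have at least $n+d$ nodes and utility at most $\beta c$ at slot $s$.

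*i) The exchange step.* Let $A\in\{F^-,F\}$. Let $Z_1,Z_2$ be disjoint from $A$, each with utility at most $c$ and at least $\kappa d/16$ nodes. Choose $Z_1'\subseteq Z_1$ and $Z_2'\subseteq Z_2$, each of size $3d$, with

$$u_s(Z_1'\cup Z_2')\le(\beta-1)c.$$

For 2), any choice works. For 3), Lemma 2 provides one, because $3d\le\theta\kappa d/16$. An *exchange at $A$ from $Z_1$ to $Z_2$* is the sequence

$$A\cup Z_1,\quad A\cup Z_1',\quad A\cup Z_1'\cup Z_2',\quad A\cup Z_2',\quad A\cup Z_2.$$

Each of these sets meets the size and utility requirements.

*ii) The case $|F^-\setminus F|\le\kappa d/12$.* Start with

$$F^-\cup Y^-,\quad(F^-\cap F)\cup Y^-,\quad F\cup Y^-.$$

These sets have utility at most $2c$ and at least $n-2d+\kappa d/4\ge n+d$ nodes. Since $Y^-\cap F\subseteq F\setminus F^-$ and $|F\setminus F^-|\le\kappa d/12+2d$, we have $|Y^-\setminus F|\ge\kappa d/4-2d\ge\kappa d/16$. Finish with an exchange at $F$ from $Y^-\setminus F$ to $Y$.

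*iii) The case $|F^-\setminus F|>\kappa d/12$.* Here $|F\setminus F^-|\ge\kappa d/12-2d\ge\kappa d/16$. An exchange at $F^-$ from $Y^-$ to $F\setminus F^-$ reaches $F^-\cup F$. Finish with an exchange at $F$ from $F^-\setminus F$ to $Y$.

*iv) Following the route.* The route has at most eight links. By Lemma 4, each link splits into at most $5\kappa(d+1)$ insertions or deletions of one node. The intermediate sets inherit the size and utility bounds, because the links are nested. There are at most $43\kappa d\le860\kappa h$ such steps in total.

Perform $860\kappa$ steps per slot until the route ends. Keep the chunks on nodes of the current set that have not changed since $s$, moving a chunk only when necessary. At least $n+d-h\ge n$ such nodes exist. Each deletion forces at most one move, as does each environmental change, so the peak is at most $860\kappa+1$. By Lemma 1, $c$ is at most the optimum throughout the window, so the ratio is $\beta$. ∎

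### D. Peak Migration at Ratio 2

*Theorem 3:* There is an online policy that, in every environment, has ratio 2 and peak migration at most $6\lceil\sqrt n\rceil$.

*Proof:* Use windows of length $h=\lceil\sqrt n\rceil$. At the start of each, compute an optimal set $F$ of size $n-2h$. We ensure that the window ends with all survivors of $F$ occupied. Let $F^-$ be the current survivors of the preceding window's set. They are occupied, are $h$-safe, and number at least $n-3h$.

In the first window, or if $|F^-\cup F|<n+h$, proceed as follows at each slot. Occupy the survivors of $F$, and complete them with nodes of a currently optimal placement. The ratio is 2 by Lemma 1 and subadditivity. Entering such a window takes at most $|F\setminus F^-|+2h\le6h$ moves, and each later slot takes at most $3h$.

Otherwise $F^-\cup F$ is a $(2,h)$-reserve. Enter it with at most $3h$ moves by keeping $F^-$, and serve the window from it. At each slot, also move $h$ chunks from outside $F$ to unused survivors of $F$, until none is unused. This finishes within the window because $h^2\ge n$. ∎

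*Remark 2:* Theorem 3 and parts 1) and 2) of Theorem 2 use only (3), monotonicity and subadditivity. They apply to minimizing any monotone subadditive function with $u(\emptyset)=0$ over sets of a given size.

*Remark 3:* The policies can be run on an estimated environment that is updated one node at a time. If the estimated utility of every placement is within a factor $\lambda$ of the truth, ratio $\rho$ becomes $\lambda^2\rho$, and moves are counted per update of the estimates.

## VI. Performance Limits

Migration never exceeds $n$. For the constant lower bounds in Table I, take $n+1$ free nodes of latency 0, and let two of them take turns having latency 1. Any finite ratio then forces one move every two changes. The remaining lower bounds follow.

### A. Average Migration With Independent Latencies

*Theorem 4:* Let $r\ge1$, $1\le\rho<\phi_{r+1}$ and $\eta=(\phi_{r+1}-\rho)/2$. Suppose $K=\lfloor n^{1/r}\rfloor\ge1+2/\eta$. There are arbitrarily long environments in which every $\rho$-approximate sequence of placements has average migration at least

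$$\frac{\eta(K-1)}{4r}.$$

These environments have $2n-1$ nodes, fixed prices, and deterministic latencies in $\{0,1\}$. The bound holds even if the placements are chosen offline.

*Proof:* Write $\phi=\phi_{r+1}$, $d_j=K^{r-j}$ and $x_j=\sum_{p=1}^j\phi^{-p}$, with $x_0=0$. For $1\le j\le r$,

$$1+x_{j-1}=\phi x_j,\qquad x_j>\tfrac12,\qquad1+x_r=\phi. \tag{8}$$

*i) Nodes.* There are $n$ free nodes, each either *slow* (latency 1) or *fast* (latency 0). Initially all are slow. There are also $n-1$ paid nodes of latency 0, in layers $V_1,\ldots,V_r$ with $|V_1\cup\cdots\cup V_j|=n-d_j$. Layer $V_j$ has total price $\phi^{-j}$, shared equally.

Since $|V_j|\ge(K-1)d_j$, each node in the first $j$ layers has price at most $1/((K-1)d_j)$. Let $\pi_j(S)$ be the price that $S$ pays in these layers. Call $S$ *$j$-heavy* if $\pi_j(S)\ge x_j-\eta$. Every placement is 0-heavy.

*ii) Changes.* The sequence $\sigma_j$ makes $d_j$ free nodes fast, one by one, and then makes them slow again. If $j<r$, it continues with $K$ copies of $\sigma_{j+1}$. Its length is $2(r-j+1)d_j$. The environment repeats $\sigma_1$.

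*iii) Claim.* If all placements during a run of $\sigma_j$, including the starting one, are $(j-1)$-heavy, then the run contains at least $\eta(K-1)d_j/2$ moves.

We use downward induction on $j$. Let $S$ be the placement when the $d_j$ free nodes are all fast. The optimum is then at most $x_j$. If $S$ contained a slow node, (8) would give

$$u(S)\ge1+x_{j-1}-\eta=\phi x_j-\eta>\rho x_j.$$

So $S$ has at most $d_j$ free nodes and omits fewer than $d_j$ paid nodes. Hence

$$\pi_j(S)\ge x_j-\frac1{K-1}\ge x_j-\frac\eta2.$$

If some placement in the run is not $j$-heavy, then $\pi_j$ varies by more than $\eta/2$ during the run. One move alters $\pi_j$ by at most $1/((K-1)d_j)$, which proves the claim in this case.

Otherwise all placements in the run are $j$-heavy. This is impossible for $j=r$. Indeed, when all free nodes are slow, the optimum is at most 1 and every placement contains a slow node. An $r$-heavy placement then has utility at least $1+x_r-\eta=\phi-\eta>\rho$.

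Thus $j<r$, and the induction hypothesis applies to all $K$ copies of $\sigma_{j+1}$. Since $Kd_{j+1}=d_j$, the claim follows.

For $j=1$ the hypothesis of the claim always holds. Each run of $\sigma_1$ therefore contains at least $\eta(K-1)d_1/2$ moves in $2rd_1$ slots. ∎

Theorems 1 and 4 give $\Theta(n^{1/r})$ for $\phi_r<\rho<\phi_{r+1}$, with the trivial upper bound used when $r=1$.

### B. Peak Migration and Correlated Latencies

*Theorem 5:* The following lower bounds hold for $\rho$-approximate policies.

1. For $\rho<2$, deterministic latencies can force peak migration $(2-\rho)n$, even offline.
2. For $\rho<2$, correlated latencies can force average migration $n/2$, even offline.
3. For $\rho<3$, correlated latencies can force every online policy to have peak migration at least $\sqrt{n/10}$.

*Proof of 1):* Group $A$ has $n$ nodes of price $1/n$ and latency 2. Group $B$ has $n$ free nodes of latency 1. Lower the latencies in $A$ to 0 one by one, then raise those in $B$ to 2 one by one.

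The optimum is always at most 1, so no node of latency 2 is ever occupied. The placement thus starts as $B$ and ends as $A$. Let $t$ be the first slot with $S_t=A$. Then $S_{t-1}$ contains a node of $B$ and $n-m_t$ nodes of $A$. Hence $2-m_t/n\le\rho$.

*Proof of 2):* Take $v$ vendors with $n$ free nodes each. At each access, one uniformly random vendor is congested. Its nodes have latency 1, and the others have latency 0. A change may *degrade* a node, making its latency always 1, or restore it.

A placement with a degraded node has utility 1. Any other placement has utility equal to the number of vendors it uses divided by $v$. While some vendor has no degraded node, the optimum is $1/v$.

Let $v=2$. If exactly one node is degraded, a ratio below 2 forces all chunks onto the other vendor. Restoring that node and degrading a node of the other vendor forces $n$ moves in two slots. Repeat.

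*Proof of 3):* Let $v=3$, and suppose the policy never makes more than $m$ moves, where $m$ is an integer with $5m^2<n/2$. We always leave one vendor intact. The placement therefore avoids degraded nodes and uses at most two vendors. Consequently:

$(\ast)$ If two vendors each hold more than $m$ chunks, the third holds none at the next slot.

Some vendor $A$ initially holds at least $n/2$ chunks. Since $2m(m+1)+m\le5m^2<n/2$, it holds more than $m$ chunks throughout the first $2(m+1)$ changes.

Degrade $m+1$ nodes of $A$. From now on, more than $m$ chunks lie outside $A$. At this point they all lie at one vendor $B$. Next degrade $m+1$ nodes of $B$. By $(\ast)$, the chunks stay in $A\cup B$ during these changes.

Now each of $A$ and $B$ can hold at most $n-m-1$ chunks. Any placement within $A\cup B$ therefore has more than $m$ chunks at each, and by $(\ast)$ the third vendor is never entered. Degrading all remaining nodes of $A$ and $B$ gives a contradiction. ∎

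*Remark 4:* These bounds also hold for randomized policies whose guarantees hold with probability one. This is immediate for the offline bounds. Part 3) involves finitely many change sequences, so the random bits can be fixed in advance. Guarantees on the ratio that hold only in expectation are not covered.

## VII. Conclusion

We have studied how much migration is needed to keep a multi-cloud placement near-optimal under known, single-node changes. With independent latencies, the optimal average is $\Theta(n^{1/r})$ for ratios strictly between $\phi_r$ and $\phi_{r+1}$, and it is constant from ratio 2 onward. Arbitrary correlation removes all intermediate average rates and raises the threshold for constant peak migration from 2 to 3.

The results are asymptotic in $n$, and their constants are too large to be informative for short codes. Besides reducing these constants, it remains to settle the two boundary cases of Section I-B and to find polynomial-time policies for random latencies.
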